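# Optimal Approximation Rates for Riemannian Convex Potential Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian convex potential maps approximate optimal transport on a compact manifold using a minimum of $m$ shifted squared distances. They are known to be universal, and we determine how fast they converge. On every closed manifold of dimension $n\ge2$, every optimal transport map can be approximated with error $O(m^{-1/n})$ in $L^{2n/(n-1)}$. No regularity of the map and no curvature condition is needed. Neither the rate nor the integrability exponent can be improved, and we find the exact worst-case order in every $L^p$ with $p<\infty$. For a bounded source density and any target that is not purely singular, the best root-mean-square error is asymptotically within a factor $\sqrt{\pi e/6}<1.2$ of that of the best map with $m$ values.

## 1 Introduction

Optimal transport gives a natural way to move one distribution onto another on a sphere, a torus or any other compact Riemannian manifold. By McCann (2001), the optimal map is determined by a $c$-concave potential. Cohen, Amos and Lipman (2021) proposed modeling this potential by

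$$\varphi(x)=\min_{1\le i\le m}\Big(\tfrac12 d(x,y_i)^2+\alpha_i\Big), \tag{1}$$

and called the resulting maps Riemannian convex potential maps (RCPMs). Their main theorem says that such functions approximate any $c$-concave potential uniformly, with gradients converging almost everywhere. The maps therefore converge in probability.

That theorem leaves open how many sites $y_i$ are needed. In dimension $n$ its proof gives an error $O(m^{-1/n})$ for the potential and no rate for the map. Micheli et al. (2026) showed that the root-mean-square error of the map is at least of order $m^{-1/n}$ when the target has a density. A matching upper bound has to handle optimal maps that jump, and pairs of points at which the cost is not smooth.

In this paper we prove three quantitative forms of universality.

- **Theorem 1.** Any $c$-concave potential has an $m$-site approximation with uniform error $O(m^{-2/n})$ and gradient error $O(m^{-1/n})$ in $L^{p_*}$, where $p_*=2n/(n-1)$. The constants depend only on the manifold.
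- **Theorem 2.** For bounded source densities, the worst-case $L^p$ error of the map has order $m^{-1/n}$ for $p\le p_*$ and order $m^{-2/((n-1)p)}$ for $p\ge p_*$. This holds on every manifold, without logarithmic factors. We also find the order for source densities in $L^q$.
- **Theorem 3.** For a bounded source density and each fixed target, we determine the leading constant of the root-mean-square error up to the factor $\sqrt{\pi e/6}$.

## 2 Related Work

**Potential maps on manifolds.** The closest works are the universality theorem of Cohen et al. (2021) and the lower bound of Micheli et al. (2026, Corollary 3.2). We keep the offsets used by Cohen et al., but replace their uniform net with sites adapted to the potential. Micheli et al. also prove upper bounds for a different, neural model, assuming a smooth dual potential.

**Stability of optimal transport.** One can discretize the target and apply a Hölder stability estimate, such as those of Delalande and Mérigot (2021) or, on manifolds, Kitagawa, Letrouit and Mérigot (2025). A stability exponent $\theta$ gives the rate $m^{-\theta/n}$. Even for the uniform source on a Euclidean convex body, the best exponent in $W_2$ valid for all bounded targets is $1/3$ (OpenAI, 2026; see also Wang and Wang, 2026). This route therefore does not reach $m^{-1/n}$.

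**Polyhedral approximation.** The uniform rate $m^{-2/n}$ for convex functions goes back to Dudley (1974) and Bronshtein and Ivanov (1975). An integration by parts turns it into the gradient rate $m^{-1/n}$ in $L^2$, but loses this rate for $p>2$. Park and Kim (2026) obtain the order $m^{-1/n}$ in $W^{1,p}$ for a class of differentiable convex functions, using tangent planes on a uniform net.

We borrow from Naszódi, Nazarov and Ryabogin (2017) the idea of sampling in primal and dual variables together and bounding the probability of success by a volume product. Related uses of Macbeath regions and polarity appear in Arya, da Fonseca and Mount (2023). These works aim at uniform accuracy. Our additional ingredient is an accuracy that varies from point to point, with an integral estimate for its cost (Lemma 2).

**Quantization.** Zador's theorem gives the asymptotic error of the best $m$-point approximation of a measure (Graf and Luschgy, 2000). Kloeckner (2010) proved it on manifolds. The point density and the constants $1/12$ and $1/(2\pi e)$ in Section 5 are classical in this theory (Conway and Sloane, 1999). Bulaich Mehamdi et al. (2025) compare quantization with polyhedral approximation of Euclidean potentials, with different exponents in the two directions.

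## 3 Background

Throughout, $\mathcal M$ is a smooth, connected, compact Riemannian manifold without boundary, of dimension $n\ge2$, and $c=\frac12d^2$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. In Euclidean space, $B_r$ is the open ball of radius $r$ about the origin, and $|A|$ is the Lebesgue measure of a set $A$.

### 3.1 $c$-concave functions

A real function $\phi$ is $c$-concave if $\phi=\phi^{cc}$, where $\phi^c(y)=\inf_x(c(x,y)-\phi(x))$. Let $\widehat{\mathcal C}_m$ be the set of functions (1), all of which are $c$-concave. For a $c$-concave $\phi$, put

$$T_\phi(x)=\exp_x(-\nabla\phi(x)),\qquad \Gamma(x,y)=c(x,y)-\phi(x)-\phi^c(y)\ge0 .$$

We use the following facts from McCann (2001).

- The functions $\phi$ and $c(\cdot,y)$ are $\operatorname{diam}(\mathcal M)$-Lipschitz.
- If $y=\exp_xv$ with $|v|=d(x,y)$, then $-v$ is a supergradient of $c(\cdot,y)$ at $x$.
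- If $\phi$ is differentiable at $x$, then $T_\phi(x)$ is the only zero of $\Gamma(x,\cdot)$. For a function (1), it is the site attaining the minimum.

Since the exponential map is smooth,

$$d(T_\varphi,T_\phi)\lesssim|\nabla\varphi-\nabla\phi|\quad\text{a.e.} \tag{2}$$

for any two $c$-concave functions. Moreover, $c(\cdot,y)$ is semiconcave in local coordinates, uniformly in $y$, including at the cut locus (Cordero-Erausquin, McCann and Schmuckenschläger, 2001, Section 3).

### 3.2 Riemannian optimal transport

Let $\mu,\nu$ be probability measures with $\mu\ll\mathrm{vol}$. The optimal map $T$ from $\mu$ to $\nu$ is unique $\mu$-a.e. and equals $T_\phi$ for some $c$-concave $\phi$. Conversely, every $T_\phi$ is optimal between $\mu$ and its image (McCann, 2001). We study the best error achievable with $m$ sites,

$$E_{m,p}(\mu,\nu)=\inf_{\varphi\in\widehat{\mathcal C}_m}\|d(T_\varphi,T)\|_{L^p(\mu)} .$$

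Section 5 also uses the following result (Cordero-Erausquin et al., 2001, Section 3 and Proposition 4.1). A $c$-concave $\phi$ has an Alexandrov Hessian, and thus a second-order expansion, at almost every $x$. At each such point $y=T_\phi(x)$ is outside the cut locus of $x$, and $T_\phi$ is differentiable relative to its domain, with

$$dT_\phi(x)=(d\exp_x)_{-\nabla\phi(x)}H_x,\qquad H_x=\nabla_x^2c(x,y)-\nabla^2\phi(x)\succeq0 . \tag{3}$$

### 3.3 Convex geometry

We need three classical results (see Schneider, 2014).

- **Helly's theorem.** If a family of compact convex sets in $\mathbb R^n$ has empty intersection, so does a subfamily with at most $n+1$ members.
- **Rogers–Shephard inequality.** A convex body $P$ satisfies $|P-P|\le4^n|P|$.
- **Volume product.** An origin-symmetric convex body $Q$ and its polar $Q^\circ$ satisfy $|Q||Q^\circ|\ge n^{-n/2}|B_1|^2$. This follows from John's theorem.

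## 4 Approximation Rates for RCPMs

### 4.1 Discrete $c$-concave functions at the critical exponent

For a $c$-concave $\phi$ and a finite nonempty $Y\subset\mathcal M$, define

$$\phi_Y(x)=\min_{y\in Y}\big(c(x,y)-\phi^c(y)\big)=\phi(x)+\min_{y\in Y}\Gamma(x,y).$$

This is a function of the form (1).

**Theorem 1.** *Let $p_*=2n/(n-1)$. There is a constant $C=C(\mathcal M)$ with the following property. For every $c$-concave $\phi$ and every $m\ge1$, there is a nonempty set $Y_m$ of at most $m$ points such that*

$$0\le\phi_Y-\phi\le Cm^{-2/n},\qquad \|\nabla\phi_Y-\nabla\phi\|_{L^{p_*}(\mathrm{vol})}\le Cm^{-1/n}$$

*for $Y=Y_m$ and for every finite $Y\supset Y_m$.*

We deduce the theorem from a statement about convex functions. Let $u=u_0+\frac12|x|^2$, where $u_0$ is convex and $L$-Lipschitz on $\mathbb R^n$. The Legendre transform $u^*$ is finite and continuous. Define

$$G(x,v)=u(x)+u^*(v)-x\cdot v\ge0,$$

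$$D(x,\delta)=\{v:G(x,v)\le\delta\},\qquad \omega(x,\delta)=\operatorname{diam}D(x,\delta).$$

The compact convex set $D(x,\delta)$ is the $\delta$-subdifferential:

$$v\in D(x,\delta)\iff v\cdot z\le u(x+z)-u(x)+\delta\ \text{ for all }z. \tag{4}$$

If a convex minorant of $u$ is within $\delta$ of $u$ at $x$, its subgradients at $x$ lie in $D(x,\delta)$. Thus $\omega$ converts an error in value into an error in gradient.

**Proposition 1.** *Let $N\ge1$ be an integer and $h=N^{-1/n}$. There is a set $V\subset\mathbb R^n$ of at most $CN$ points such that $\gamma(x)=\min_{v\in V}G(x,v)$ satisfies*

$$\gamma\le h^2\ \text{ on }B_1,\qquad\int_{B_1}\omega(x,\gamma(x))^{p_*}\,dx\le Ch^{p_*}.$$

*Here $C$ depends only on $n$ and $L$.*

The accuracy $h^2$ is enough where $u$ is smooth, but near a crease $\gamma$ must be much smaller. We will prescribe a local accuracy $\delta(x)$, show that its total cost is $O(N)$ points, and attain it on average by random sampling.

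We first record some elementary properties. If $v_0\in\partial u(x)$, strong convexity gives

$$G(x,v)\le\tfrac12|v-v_0|^2 . \tag{5}$$

Since $G(x,\cdot)$ is also convex and vanishes at $v_0$,

$$\sqrt\delta\le\omega(x,\delta)\le\omega(x,t\delta)\le t\,\omega(x,\delta)\qquad(t\ge1). \tag{6}$$

In particular, $\omega(x,\cdot)$ is continuous on $(0,\infty)$. By (4) the sets $D(x,\delta)$ are locally uniformly bounded, so continuity of $G$ makes $\omega$ jointly upper semicontinuous.

Write $\Delta(x,z)=u(x+z)+u(x-z)-2u(x)$. By (4),

$$(v-v')\cdot z\le\Delta(x,z)+2\delta\qquad\text{for }v,v'\in D(x,\delta). \tag{7}$$

For $\delta>0$ the set $S(x,\delta)=\{z:\Delta(x,z)\le\delta\}$ is a symmetric convex body. It lies in $\bar B_{\sqrt\delta}$, because $\Delta(x,z)\ge|z|^2$.

**Lemma 1.** *We have $|S(x,\delta)|\,|D(x,\delta)|\gtrsim\delta^n$. For every $x'\in x+\frac12S(x,\delta)$,*

$$\partial u(x')\subset D(x,\delta)\subset D(x',2\delta).$$

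*Proof.* After translating and subtracting a supporting affine function, assume that $x=0$ and $u\ge u(0)=0$. Let $P=\{u\le\delta\}$ and $Q=P\cap(-P)$. Convexity gives $\frac12Q\subset S(0,\delta)$.

Let $v\in\delta P^\circ$. If $z\in P$, then $v\cdot z\le\delta$. Otherwise $z=tz_0$ with $t>1$ and $u(z_0)=\delta$, so $v\cdot z\le t\delta\le u(z)$. Hence $\delta P^\circ\subset D(0,\delta)$ by (4). Since $Q^\circ=\operatorname{conv}(P^\circ\cup-P^\circ)\subset P^\circ-P^\circ$, Section 3.3 gives

$$|S(0,\delta)|\,|D(0,\delta)|\ge8^{-n}\delta^n|Q||Q^\circ|\gtrsim\delta^n .$$

Now let $x'=z/2$ with $z\in S(0,\delta)$. For $v\in\partial u(z/2)$,

$$G(0,v)=v\cdot z/2-u(z/2)\le u(z)-2u(z/2)\le\delta .$$

This is the first inclusion. For $v\in D(0,\delta)$,

$$G(z,v)\le G(z,v)+G(-z,v)=2G(0,v)+\Delta(0,z)\le3\delta .$$

Convexity of $G(\cdot,v)$ then gives $G(z/2,v)\le2\delta$. ∎

By (6), and because $n\ge2$, each $x$ has a unique $\delta(x)\in(0,h^2]$ such that

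$$\omega(x,\delta(x))\,\delta(x)^{(n-1)/2}=h^n . \tag{8}$$

The function $\delta(\cdot)$ is Borel, by upper semicontinuity of $\omega$. Put $w(x)=\omega(x,\delta(x))$ and $\rho(x)=(h^2/\delta(x))^n$. Then (8) gives

$$\rho=(w/h)^{p_*}=w^2/\delta . \tag{9}$$

We will sample with density proportional to $\rho$. By (9), the same function measures the gradient error, and this identity is the origin of the exponent $p_*$.

**Lemma 2.** *We have $\int_{B_2}\rho\le C(n,L)$.*

*Proof.* Let $\ell(x)=4\sqrt n\,\delta(x)/w(x)$, which is at most $4\sqrt n$ by (6). Set $\beta=(n-1)/(n+1)>0$. By (8), there is a number $a_h>0$, independent of $x$, with

$$w=a_h\ell^{-\beta},\qquad\rho=4\sqrt n\,a_h\ell^{-1-\beta}.$$

The set $D(x,\delta(x))$ has width at least $w(x)/\sqrt n$ in some coordinate direction $e_i$. For that direction, (7) yields

$$\Delta(x,\ell e_i)\ge\frac{\ell w}{\sqrt n}-2\delta=\frac{\ell w}{2\sqrt n}. \tag{10}$$

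Let $F_i$ be the Borel set of $x\in B_2$ satisfying (10). These $n$ sets cover $B_2$. By Fubini's theorem, it suffices to bound the integral of $\rho\mathbf 1_{F_i}$ on each line parallel to $e_i$.

Parametrize such a line by its $i$-th coordinate $s$, and let $F$ be its intersection with $F_i$. The second derivative of $u$ along the line is a nonnegative measure $\sigma$. For $s\in F$ and $I_s=[s-\ell(s),s+\ell(s)]$, the left side of (10) is at most $\ell(s)\sigma(I_s)$. Therefore

$$a_h\ell(s)^{-\beta}\le2\sqrt n\,\sigma(I_s). \tag{11}$$

All the $I_s$ lie in one bounded interval, whose $\sigma$-mass is at most $C(n,L)$. In particular, their radii are bounded away from zero.

Choose intervals $I_{s_1},I_{s_2},\dots$ successively. At each step, consider the intervals disjoint from those already chosen, and pick one whose radius is at most twice the infimum of their radii. The process stops after finitely many steps.

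Given $s\in F$, let $I_{s_j}$ be the first chosen interval that meets $I_s$. Then $\ell(s_j)\le2\ell(s)$ and $|s-s_j|\le3\ell(s)$, so

$$\ell(s)\ge\tfrac13\max\{\ell(s_j),|s-s_j|\}.$$

Using $\beta>0$, then (11) and disjointness, we obtain

$$\int_F\rho\,ds\lesssim a_h\sum_j\int_{\mathbb R}\max\{\ell(s_j),|s-s_j|\}^{-1-\beta}\,ds\lesssim\sum_ja_h\ell(s_j)^{-\beta}\lesssim\sum_j\sigma(I_{s_j})\lesssim1 .\qquad∎$$

*Proof of Proposition 1.* By (4), $D(x,\delta)\subset B_{L+3}$ whenever $x\in B_1$ and $\delta\le1$. Let $V$ consist of three families, with all samples independent:

1. an $h$-net of $B_{L+3}$ with $O(N)$ points;
2. $N$ uniform random points of $B_{L+3}$;
3. the gradients $\nabla u(X_1),\dots,\nabla u(X_N)$, where each $X_i$ has density proportional to $\rho$ on $B_2$.

The gradients exist almost surely. By (5), the first family ensures $\gamma\le h^2$ on $B_1$.

Fix $x\in B_1$ and write $\delta=\delta(x)$. We claim that

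$$\mathbb P\big(\gamma(x)>t\delta\big)\le\exp(-t^{1/3}/C)\qquad(t\ge1). \tag{12}$$

We may assume $t\delta<h^2$, since the event is otherwise empty. Put $S=S(x,t\delta)$ and $D=D(x,t\delta)$. Then $x+\frac12S\subset B_2$ and $D\subset B_{L+3}$.

Let $\tau=(2t)^{2/(n+1)}\delta$, so that $\tau\le2t\delta$. For $x'\in x+\frac12S$, (6) and Lemma 1 give

$$\omega(x',\tau)\ge\frac{\tau}{2t\delta}\,\omega(x',2t\delta)\ge\frac{\tau}{2t\delta}\,\omega(x,\delta)=h^n\tau^{-(n-1)/2}.$$

Hence $\delta(x')\le\tau$, that is, $\rho(x')\ge(h^2/\tau)^n$.

A point of the second family lies in $D$ with probability $\pi_1\gtrsim|D|$. By Lemma 1, $\nabla u(X_i)\in D$ whenever $X_i\in x+\frac12S$. By Lemma 2, this has probability $\pi_2\gtrsim|S|(h^2/\tau)^n$. Since $Nh^n=1$, the volume estimate in Lemma 1 gives

$$N(\pi_1+\pi_2)\ge2N\sqrt{\pi_1\pi_2}\gtrsim(t\delta/\tau)^{n/2}\gtrsim t^{\frac{n(n-1)}{2(n+1)}}\ge t^{1/3}.$$

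The probability that $V$ misses $D$ is at most $e^{-N(\pi_1+\pi_2)}$. This proves (12).

By (6), (9) and (12),

$$\mathbb E\big[\omega(x,\gamma(x))^{p_*}\big]\le w(x)^{p_*}\,\mathbb E\big[\max\{1,\gamma(x)/\delta\}^{p_*}\big]\lesssim h^{p_*}\rho(x).$$

Integrate over $B_1$ and apply Lemma 2. Some realization of $V$ then satisfies the required bound. ∎

It remains to replace affine functions by squared distances. An individual slope need not correspond to any site, but Helly's theorem shows that $n+1$ sites always suffice in its place.

*Proof of Theorem 1.*

**Passing to charts.** Cover $\mathcal M$ by finitely many sets $\chi(B_1)$, where each chart $\chi$ is defined on a neighborhood of $\bar B_1$. There are $\Lambda$ and $L$, depending only on these charts, such that every function

$$g_y(x)=\tfrac\Lambda2|x|^2-c(\chi(x),y)+\phi^c(y)$$

is convex and $L$-Lipschitz on $\bar B_1$. For a nonempty compact $Y\subset\mathcal M$, define on $\mathbb R^n$

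$$u_Y(x)=\tfrac12|x|^2+\min_{z\in\bar B_1}\Big(\max_{y\in Y}g_y(z)+L|x-z|\Big),\qquad u=u_{\mathcal M}.$$

Each $u_Y$ is convex, $u_Y\le u$ everywhere, and $u$ has the form required in Proposition 1. On $\bar B_1$ we have $u_Y=\max_{y\in Y}u_{\{y\}}$, and for finite $Y$,

$$u=\tfrac{\Lambda+1}2|x|^2-\phi\circ\chi,\qquad u-u_Y=(\phi_Y-\phi)\circ\chi . \tag{13}$$

**From slopes to sites.** Take $V$ from Proposition 1. For $v\in V$, the affine function $l_v(x)=v\cdot x-u^*(v)$ lies below $u$. For $\varepsilon>0$, the compact convex sets

$$\{x\in\bar B_1:u_{\{y\}}(x)\le l_v(x)-\varepsilon\},\qquad y\in\mathcal M,$$

therefore have empty intersection. Helly's theorem gives $y_0,\dots,y_n$ with $\max_ju_{\{y_j\}}>l_v-\varepsilon$ on $\bar B_1$. Let $\varepsilon\to0$. Compactness of $\mathcal M^{n+1}$ and continuity in $y$ yield $n+1$ sites with $\max_ju_{\{y_j\}}\ge l_v$ on $\bar B_1$.

Collect these sites over all $v\in V$ and all charts. There are at most $C_0N$ of them, with $C_0=C_0(\mathcal M)$.

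**Error bounds.** If a finite $Y$ contains these sites, then in each chart

$$0\le u-u_Y\le\gamma\le h^2\quad\text{on }B_1 .$$

Since $u_Y$ is a convex minorant of $u$, (4) shows that both $\nabla u_Y(x)$ and $\nabla u(x)$ lie in $D(x,\gamma(x))$ for almost every $x\in B_1$. Hence

$$|\nabla u_Y(x)-\nabla u(x)|\le\omega(x,\gamma(x)).$$

With $N=\lfloor m/C_0\rfloor$, Proposition 1 and (13) prove the theorem for $m\ge C_0$. For $m<C_0$ any single site works after enlarging $C$, because $\Gamma$ and all the gradients are bounded in terms of $\mathcal M$. ∎

### 4.2 The exact worst-case rate of RCPMs

Let $\mu_0$ be the normalized volume. For $1<q\le\infty$ and $\Theta>1$, let $\mathcal P_{q,\Theta}$ be the set of probability measures $\mu\ll\mu_0$ with $\|d\mu/d\mu_0\|_{L^q(\mu_0)}\le\Theta$.

**Theorem 2.** *For $1\le p<\infty$ and all $m\ge1$,*

$$\sup_{\mu\in\mathcal P_{q,\Theta}}\ \sup_\nu\ E_{m,p}(\mu,\nu)\ \asymp\ m^{-\min\left\{\frac1n,\ \frac{2(1-1/q)}{(n-1)p}\right\}},$$

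*with constants depending only on $\mathcal M,p,q,\Theta$. For $q=\infty$, one pair realizes the lower bound for all $m$ and $p$. In this pair $\mu=\mu_0$, and $\nu$ has a bounded density.*

In particular, Theorem 1 fails on every manifold if $p_*$ is replaced by a larger exponent. Also, the root-mean-square rate $m^{-1/n}$ holds uniformly over $\mathcal P_{q,\Theta}$ exactly when $q\ge n$.

The lower bound comes from a map that jumps across a small geodesic sphere. This sphere is more curved than the available boundaries between cells, and we show that $m$ sites can locate it only to within a distance of order $m^{-2/(n-1)}$. The finite-difference step below is a form of the interpolation inequalities for differences of convex functions used by Delalande and Mérigot (2021).

*Proof.*

**Upper bound.** Let $e=d(T_{\phi_{Y_m}},T)$ and $\bar p=p/(1-1/q)$. Hölder's inequality gives $\|e\|_{L^p(\mu)}\le\Theta^{1/p}\|e\|_{L^{\bar p}(\mu_0)}$. If $\bar p\le p_*$, this is $O(m^{-1/n})$ by Theorem 1 and (2). If $\bar p>p_*$, boundedness of $e$ gives

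$$\int e^{\bar p}\,d\mu_0\lesssim\int e^{p_*}\,d\mu_0\lesssim m^{-2/(n-1)},$$

which is the claimed bound.

**A map with a curved jump.** Fix $o\in\mathcal M$ and a small $r>0$, with $4r$ below the injectivity radius. Write $d_o=d(\cdot,o)$ and $O=\{o\}\cup\{d_o\ge2r\}$. The function

$$\phi(x)=\tfrac14d(x,O)^2=\min_y\Big(c(x,y)+\tfrac12d(y,O)^2\Big)$$

is $c$-concave. Its map $T$ is the identity on $\{d_o>2r\}$. Inside this radius it moves points along rays from $o$, sending radius $s$ to $s/2$ if $s<r$, and to $r+s/2$ if $r<s<2r$. On each of the three regions $T$ is injective with Jacobian bounded below, so $T_\#\mu_0$ has a bounded density.

Balls of radius $m^{-1/n}/C$ about any $m$ sites cover at most half of $\{d_o>2r\}$. Hence

$$E_{m,p}(\mu_0,T_\#\mu_0)\gtrsim m^{-1/n}. \tag{14}$$

**Geometry near the jump.** Fix $x_0$ with $d_o(x_0)=r$. Let $y_-$ and $y_+$ be the points of its ray at radii $r/2$ and $3r/2$. Near $x_0$, use polar coordinates $X(\xi,\tau)$, where $\xi\in\mathbb R^{n-1}$ is angular and $\tau=d_o-r$. Normalize them so that $X(0,0)=x_0$ and $\partial_\xi X(0,0)$ is an isometry.

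The functions

$$c(\cdot,y_-)-\tfrac12c(\cdot,o),\qquad c(\cdot,y_+)+\tfrac12c(\cdot,o)$$

have critical points at $x_0$, with Hessians $\frac12I+O(r^2)$ and $\frac32I+O(r^2)$. The function $c(\cdot,o)$ is constant on $\{\tau=0\}$. Fix $r$ small enough. By continuity there are $\varepsilon,\kappa>0$ such that the balls $U_\pm=B(y_\pm,2\varepsilon)$ are disjoint and, for $|\xi|\le2\kappa$,

$$\nabla_\xi^2c(X(\xi,0),y)\preceq\tfrac34I\quad(y\in U_-),\qquad \tfrac54I\preceq\nabla_\xi^2c(X(\xi,0),y)\preceq2I\quad(y\in U_+). \tag{15}$$

After decreasing $\kappa$, we also have $T(X(\xi,\tau))\in B(y_\pm,\varepsilon)$ whenever $|\xi|\le2\kappa$ and $0<\pm\tau<\kappa$.

We will find $s_m\asymp m^{-2/(n-1)}$, with $s_m\le\kappa$, such that every $\varphi\in\widehat{\mathcal C}_m$ satisfies

$$\mathrm{vol}\{x\in\Sigma_m:d(T_\varphi(x),T(x))\ge\varepsilon\}\gtrsim s_m,\qquad\Sigma_m=\{|d_o-r|<s_m\}. \tag{16}$$

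This is immediate if $U_+$ or $U_-$ contains no site. Otherwise, let $\varphi_\pm$ be the minimum in (1) restricted to the sites in $U_\pm$, and set

$$F(\xi)=(\varphi_+-\varphi_-)(X(\xi,0)),\qquad|\xi|<2\kappa .$$

By (15), $F$ has two useful representations.

- It is the difference of the convex functions $|\xi|^2-\varphi_-(X(\xi,0))$ and $|\xi|^2-\varphi_+(X(\xi,0))$. Their Lipschitz constants are bounded independently of $\varphi$.
- It is the minimum of at most $m$ functions $F_j=(c(\cdot,y_j)+\alpha_j-\varphi_-)(X(\cdot,0))$, with $y_j\in U_+$. Each $F_j$ is a maximum of $\frac12$-strongly convex functions, so it is $\frac12$-strongly convex.

**The function $F$ cannot be small on most of the patch.** Let $\Omega=\{|\xi|<\kappa\}$ and $0<\ell\le\kappa$. For a convex Lipschitz $g$ on $\{|\xi|<2\kappa\}$, almost everywhere on $\Omega$,

$$0\le g(\xi+\ell e_i)-g(\xi)-\ell\,\partial_ig(\xi)\le\ell\big(\partial_ig(\xi+\ell e_i)-\partial_ig(\xi)\big).$$

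The integral of the right side over $\Omega$ is at most $\ell\operatorname{Lip}(g)\,|\Omega\triangle(\Omega+\ell e_i)|$. The first representation therefore gives

$$\int_\Omega\sum_{i=1}^{n-1}\big|F(\xi+\ell e_i)-F(\xi)-\ell\,\partial_iF(\xi)\big|\,d\xi\lesssim\ell^2 .$$

By Markov's inequality, the integrand is at most $C\ell^2$ outside a set of measure $|\Omega|/4$.

Let $\Omega'=\{|\xi|<2\kappa:|F(\xi)|>\ell^2\}$, and suppose that $|\Omega'|\le|\Omega|/(4n)$. Discard also those $\xi$ for which $\xi$ or some $\xi+\ell e_i$ belongs to $\Omega'$. This leaves a set of measure at least $|\Omega|/2$ on which $F$ is differentiable and $|\nabla F|\le C_1\ell$.

At a point of this set where $F=F_j$, the convex function $F_j$ touches $F$ from above, so $\nabla F\in\partial F_j$ there. By strong convexity, two such points with the same index $j$ are at most $4C_1\ell$ apart. Hence $|\Omega|/2\lesssim m\ell^{n-1}$.

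This is false for $\ell=c_1m^{-1/(n-1)}$ when $c_1>0$ is small enough. For this choice of $\ell$, we conclude that $|\Omega'|>|\Omega|/(4n)$.

**Points sent to the wrong side.** The function $\varphi_+-\varphi_-$ is uniformly Lipschitz. So for $\xi\in\Omega'$, it has the sign of $F(\xi)$ at $X(\xi,\tau)$ whenever $|\tau|<s_m:=c_2\ell^2$, with $c_2>0$ small.

If $F(\xi)>0$, no site of $U_+$ attains the minimum for $0<\tau<s_m$. If $F(\xi)<0$, no site of $U_-$ attains it for $-s_m<\tau<0$. In both cases the error is at least $\varepsilon$ wherever $T_\varphi$ is defined on that interval. Integrating over $\Omega'$ proves (16).

Taking $\mu=\mu_0$ in (16) and using (14) settles the case $q=\infty$. For $q<\infty$, take

$$\mu=(1-\theta)\mu_0+\theta\,\frac{\mu_0|_{\Sigma_m}}{\mu_0(\Sigma_m)},\qquad\theta=\min\{1,\Theta-1\}\,\mu_0(\Sigma_m)^{1-1/q}.$$

Then $\mu\in\mathcal P_{q,\Theta}$. Since $\mu_0(\Sigma_m)\asymp s_m$, (16) gives $E_{m,p}(\mu,T_\#\mu)^p\gtrsim s_m^{1-1/q}$. Together with (14), this completes the proof. ∎

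## 5 On the Cost of $c$-concavity for a Fixed Target

An RCPM has at most $m$ values, and in addition its cells must come from a potential. We now show that the second constraint costs little.

### 5.1 Comparison with optimal quantization

Let $f$ be the density of the absolutely continuous part of $\nu$ with respect to $\mathrm{vol}$, and put

$$Z(\nu)=\Big(\int_{\mathcal M}f^{n/(n+2)}\,d\mathrm{vol}\Big)^{(n+2)/n}.$$

Zador's theorem on manifolds (Kloeckner, 2010, Theorem 1.2) states that

$$m^{2/n}\inf_{\#Y\le m}\int d(y,Y)^2f(y)\,d\mathrm{vol}(y)\longrightarrow Q_nZ(\nu). \tag{17}$$

The constant $Q_n$ depends only on $n$, and the classical sphere bound gives $Q_n\ge n/(2\pi e)$ (Conway and Sloane, 1999, Chapter 2). The infimum in (17) is a lower bound for the mean squared error of every map with at most $m$ values.

**Theorem 3.** *If $\mu$ has a bounded density and $\nu$ is any probability measure, then*

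$$\frac{n}{2\pi e}\,Z(\nu)\le\liminf_{m\to\infty}m^{2/n}E_{m,2}(\mu,\nu)^2\le\limsup_{m\to\infty}m^{2/n}E_{m,2}(\mu,\nu)^2\le\frac n{12}\,Z(\nu).$$

Thus $E_{m,2}=o(m^{-1/n})$ exactly when $\nu$ is singular. For every other target, the best RCPM is asymptotically within the factor $\sqrt{\pi e/6}$ of the best map with $m$ values.

The construction uses cubic grids aligned with the eigenvectors of $\nabla_y^2\Gamma$. On such a grid, minimizing the quadratic form selects the nearest grid point, whatever the eigenvalues are. Theorem 1 controls the region where this quadratic model fails, and here it matters that $p_*>2$.

Let $T=T_\phi$, let $H_x$ be as in (3), and put $b(x)=1+|\nabla^2\phi(x)|$. The following lemma is proved in Appendix A.

**Lemma 3.** *The functions $b$ and $\det H$ are integrable. At each point $x$ where $\phi$ has a Hessian:*

*(a) $d(y',T(x))^2\le C(\mathcal M)\,b(x)\,\Gamma(x,y')$ whenever $\Gamma(x,y')$ is small enough, depending on $x$;*

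*(b) $\Gamma(x,T(\exp_xz))\le\langle H_xz,z\rangle+o(|z|^2)$ as $z\to0$ with $\exp_xz$ in the domain of $T$.*

*Proof of Theorem 3.* The lower bound follows from (17). For the upper bound, fix $\eta,\varepsilon\in(0,\frac12)$ and write $h=m^{-1/n}$. Let $\mathcal N$ be a Borel set of zero volume that carries the singular part of $\nu$.

**Regions with a nearly constant quadratic model.** For almost every $y$ with $f(y)>0$, the function $\phi^c$ has a Hessian at $y$, and $\phi$ has a Hessian at the unique zero $x(y)$ of $\Gamma(\cdot,y)$. Indeed, the points where the first property holds but the second fails have a null preimage under $T$. Call the points with both properties regular.

At a regular $y$, the function $\Gamma(x(y),\cdot)$ has a second-order expansion at its zero $y$. Its Hessian $A_y$ is measurable in $y$, and is positive definite by Lemma 3(a).

If $f=0$ a.e., put $K=\emptyset$ and omit the grids below. Otherwise let $\lambda=f^{n/(n+2)}/\int f^{n/(n+2)}$, so that

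$$\int\lambda=1,\qquad\int_{\{f>0\}}f\lambda^{-2/n}=Z(\nu).$$

Almost every regular point of $\{f>0\}$ is a Lebesgue point of $f$ and $\lambda$, and a point of approximate continuity of $A$. Apply Vitali's covering theorem to small balls about these points. We obtain finitely many disjoint open balls $U_j$ with centers $y_j$, and compact sets $K_j\subset U_j\setminus\mathcal N$ of regular points, with the following properties.

- On $U_j$ there are normal coordinates in which $A_j:=A_{y_j}$ is diagonal. They distort distances and volumes by a factor at most $1+\eta$.
- With $\lambda_j=\lambda(y_j)>0$, we have $\lambda_j\mathrm{vol}(U_j)\le(1+\eta)\int_{U_j}\lambda$.
- On $K_j$ we have $\lambda\le(1+\eta)\lambda_j$ and, in these coordinates, $\|A_y-A_j\|\le\eta a_j/2$. Here $a_j$ is the least eigenvalue of $A_j$.
- The set $K=\bigcup_jK_j$ satisfies $\int_{\mathcal M\setminus K}f\le2\eta$.

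In particular, $f$ is bounded on $K$. The set

$$W=\{x:\ (d\mu/d\mathrm{vol})(x)>0,\ T(x)\notin K\cup\mathcal N\}$$

satisfies $\mu(W)\le2\eta$. None of these choices depends on $\varepsilon$ or $m$.

**The sites.** Let $\zeta=\varepsilon+\mathbf 1_W\sqrt{\det H}$. Take $Y=Y^1\cup Y^2\cup Y^3$, where:

1. $Y^1$ consists, in each $U_j$, of the points of the coordinate grid $\ell_j\mathbb Z^n$, with $\ell_j=h\lambda_j^{-1/n}$;
2. $Y^2$ is the image under $T$ of $\lceil m\int\zeta\rceil$ independent points with density proportional to $\zeta$;
3. $Y^3$ is the set $Y_{\lceil\varepsilon m\rceil}$ of Theorem 1.

As $m\to\infty$,

$$\#Y\le\Big(1+C\eta+C\varepsilon+\int_W\sqrt{\det H}\,d\mathrm{vol}+o(1)\Big)m . \tag{18}$$

Let $e_m=h^{-2}d(T_{\phi_Y},T)^2$. Since $Y\supset Y^3$, Theorem 1 and (2) give, for every realization and every $J>0$,

$$\int(e_m-J)_+\,d\mu\le J^{1-p_*/2}\int e_m^{p_*/2}\,d\mu\le C_\varepsilon J^{1-p_*/2}. \tag{19}$$

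The right side tends to zero as $J\to\infty$. It therefore suffices to bound $\limsup_m\mathbb E\int\min\{e_m,J\}\,d\mu$ independently of $J$.

**The error on $T^{-1}(K)$.** Fix $y\in K_j$, and let $y+\ell_jz_0$ be a nearest grid point. For large $m$ it lies in $U_j$, and $\Gamma(x(y),\cdot)$ is $O(h^2)$ there. By Lemma 3(a), any point at which $\Gamma(x(y),\cdot)$ is no larger lies within $O(h)$ of $y$. Write such a point as $y+\ell_jz$.

Once $m$ exceeds a nonrandom threshold depending on $y$, the second-order expansion gives

$$\langle A_jz,z\rangle\le\langle A_jz_0,z_0\rangle+\eta a_j\big(|z|^2+|z_0|^2\big). \tag{20}$$

This applies to the site $T_{\phi_Y}(x(y))$. Since $|z_0|\le\sqrt n/2$, that site is within $Rh$ of $y$, where $R$ depends only on the finitely many $A_j$ and $\lambda_j$.

If the site belongs to $Y^1$, every coordinate of $z$ is at least as large in absolute value as the corresponding coordinate of $z_0$. As $A_j$ is diagonal,

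$$\langle A_jz,z\rangle-\langle A_jz_0,z_0\rangle\ge a_j\big(|z|^2-|z_0|^2\big).$$

Then (20) gives $|z|^2\le\frac{1+\eta}{1-\eta}|z_0|^2$. In all cases, for $m$ beyond the threshold,

$$e_m(x(y))\le(1+C\eta)\,\lambda_j^{-2/n}|z_0|^2+R^2\,\mathbf 1\{d(y,Y^2\cup Y^3)\le Rh\}. \tag{21}$$

By bounded convergence, the points whose threshold has not been reached contribute $o(1)$ to the truncated integral.

We integrate (21) against $\nu|_K=f\,\mathrm{vol}|_K$. The function $|z_0|^2$ is periodic in $y/\ell_j$ with mean $n/12$, so it converges weak-$*$ to $n/12$. In the limit, the first term contributes at most $(1+C\eta)\frac n{12}Z(\nu)$.

For the second term, recall that $K$ is compact and that $\zeta=\varepsilon$ on $T^{-1}(K)$. The expected number of sites of $Y^2$ within $Rh$ of $K$ is therefore at most $(\varepsilon\,\mathrm{vol}(\mathcal M)+o(1))m$. The set $Y^3$ has at most $\lceil\varepsilon m\rceil$ sites. A ball of radius $Rh$ meets $K$ in $\nu$-measure at most $C_\eta/m$, with $C_\eta$ independent of $\varepsilon$. Hence

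$$\limsup_{m\to\infty}\mathbb E\int_{T^{-1}(K)}\min\{e_m,J\}\,d\mu\le(1+C\eta)\frac n{12}Z(\nu)+C_\eta\varepsilon . \tag{22}$$

**The error elsewhere.** Let $x$ be a Lebesgue point of $\zeta$ at which $\phi$ has a Hessian, and let $t>0$. Take a compact set $P\subset\{z:\langle H_xz,z\rangle<t\}$. By Lemma 3(b), for large $m$ a sample in $\exp_x(hP)$ produces a site with $\Gamma(x,\cdot)\le th^2$. The probability that there is no such sample is at most $\exp(-\zeta(x)|P|+o(1))$.

Exhausting by compact sets and applying Lemma 3(a), we get

$$\limsup_{m\to\infty}\mathbb P\big(e_m(x)>Cb(x)t\big)\le\exp\big(-\zeta(x)\,|\{z:\langle H_xz,z\rangle<t\}|\big).$$

The right side is zero if $\det H_x=0$. This is the case for almost every $x\in T^{-1}(\mathcal N)$, by (3) and the area formula. For $x\in W$, the right side is at most $\exp(-|B_1|t^{n/2})$. Integrating these tail bounds and using the reverse Fatou lemma gives

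$$\limsup_{m\to\infty}\mathbb E\int_{\mathcal M\setminus T^{-1}(K)}\min\{e_m,J\}\,d\mu\le C\int_Wb\,d\mu . \tag{23}$$

**Passing to the limit.** Combine (19), (22) and (23), and let $J\to\infty$. For each $m$, choose a realization of $Y$ whose error is at most the mean. These sets satisfy (18) and

$$\limsup_{m\to\infty}\int e_m\,d\mu\le(1+C\eta)\frac n{12}Z(\nu)+C_\eta\varepsilon+C\int_Wb\,d\mu .$$

Let $\varepsilon\to0$ and then $\eta\to0$. Since $\mu(W)\le2\eta$ and $W$ lies in the set where the density of $\mu$ is positive, $\mathrm{vol}(W)\to0$. By Lemma 3, the integrals over $W$ here and in (18) tend to zero. As $E_{m,2}$ is nonincreasing in $m$, the upper bound follows. ∎

### 5.2 Discussion

**Several blocks.** A composition of blocks whose last block has $m$ sites takes at most $m$ values, so (17) bounds its error from below. In the setting of Theorem 3 with a non-singular target, adding earlier blocks can improve the asymptotic root-mean-square error by at most the factor $\sqrt{\pi e/6}$.

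**Limitations.** Our sites are chosen with knowledge of $\phi$. The results thus describe expressive power, and give no guarantee for a training algorithm. They concern the hard minimum in (1), and the lower bounds are not claimed for its soft-minimum relaxation. We have not shown that $m^{1/n}E_{m,2}$ converges for non-singular targets.

## 6 Conclusion

We have replaced the qualitative universality of RCPMs with matching upper and lower rates on every closed manifold of dimension at least two. For bounded source densities, discrete $c$-concave potentials attain the quantization rate $m^{-1/n}$ for all targets, up to and including the exponent $p=2n/(n-1)$. Beyond that exponent, curved discontinuities of the optimal map determine the worst-case rate. In $L^2$, requiring the approximation itself to be an optimal transport map increases the asymptotic error for a non-singular target by less than twenty percent.

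## Appendix A: Proof of Lemma 3

We work in a chart from the proof of Theorem 1, with the convex functions $u$ and $u_{\{y\}}$ defined there.

**Integrability.** By (13) and the choice of $\Lambda$, we have $I\preceq\nabla^2u$ and $0\preceq H\preceq\nabla^2u$ almost everywhere, as bilinear forms in coordinates. Hence $b\lesssim\operatorname{tr}\nabla^2u$ and $\det H\lesssim\det\nabla^2u$. The integral of $\operatorname{tr}\nabla^2u$ over $B_1$ is at most the mass of the distributional Laplacian of $u$ on $B_1$. The integral of $\det\nabla^2u$ is at most $|\partial u(B_1)|$. Both quantities are finite.

**Part (a).** Let $\delta=\Gamma(x,y')$. If $\delta=0$, then $y'=T(x)$, so assume $\delta>0$. The convex minorant $u_{\{y'\}}$ of $u$ is within $\delta$ of $u$ at $x$. Its subgradients at $x$ therefore lie in $D(x,\delta)$.

Write $y'=\exp_xv$ with $|v|=d(x,y')$. Since $-v$ is a supergradient of $c(\cdot,y')$ at $x$,

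$$d(y',T(x))\lesssim|v+\nabla\phi(x)|\lesssim\omega(x,\delta).$$

The second-order expansion of $\phi$ gives $\Delta(x,z)\lesssim b(x)|z|^2$ for small $z$. Applying (7) with $|z|=\sqrt{\delta/b(x)}$ yields $\omega(x,\delta)\lesssim\sqrt{b(x)\delta}$ for small $\delta$. This proves (a).

**Part (b).** Put $y=T(x)$, $x'=\exp_xz$ and $y'=T(x')$. Since $\Gamma\ge0$ and $\Gamma(x,y)=\Gamma(x',y')=0$,

$$\Gamma(x,y')\le\Gamma(x,y')+\Gamma(x',y)=c(x,y')+c(x',y)-c(x,y)-c(x',y').$$

The cost is smooth near $(x,y)$, and $T$ is differentiable at $x$. So the right side equals

$$-\nabla_x\nabla_yc(x,y)\big[z,\,dT(x)z\big]+o(|z|^2).$$

Near $y$, the map $-\nabla_xc(x,\cdot)$ is the local inverse of $\exp_x$. By (3), the leading term is therefore $\langle H_xz,z\rangle$. ∎
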